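# Self-Improvement from Next-Token Prediction: The Reciprocal Likelihood Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

The sharpening theory of self-improvement shows how self-training can recover the responses that a language model considers most likely. It does not explain why those responses should be correct, and for a model that cannot represent its training distribution they need not be.

We derive correctness from pre-training itself. Suppose that a model in the fine-tuning class produces the correct response, and that this response occurs in a $1/C$ fraction of the demonstrations, exceeding every single wrong response by a margin. Suppose also that no cheap token-by-token modification of the base model lowers its pre-training loss appreciably. We prove that label-free self-training with a clipped version of the reward $-1/\pi_{\mathrm{base}}(y\mid x)$ recovers the correct responses. This holds under arbitrary misspecification, with no dependence on the sequence length.

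In the same setting, we show that (i) every inference-time method, including exact maximum-likelihood decoding, can fail on almost all prompts; (ii) up to affine changes, the reciprocal likelihood is the only continuous function of the token probabilities that is a sound self-reward; and (iii) the cost of self-improvement is polynomial when the base model covers the data and exponential in $C$ in general, with matching lower bounds. The guarantee extends to tasks with exponentially many correct chains of thought.

## 1 Introduction

Language models can become more accurate by training on their own generations. Huang et al. (2024a) explain this through *sharpening*: the likelihood of the base model acts as a verifier, and self-training amortizes the search for responses that the verifier prefers. They give algorithms and lower bounds for learning the map $x\mapsto\arg\max_y\pi_{\mathrm{base}}(y\mid x)$.

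That theory assumes that the arg-max is worth finding. The assumption is easy to justify when the base model equals the data distribution and the most frequent demonstration is correct. But a next-token predictor spends bounded computation on each token, and it may be far from the data distribution even when it is trained perfectly. What does such a model know about which responses are correct, and can it extract that knowledge without feedback?

### 1.1 Our Perspective: The Reciprocal Likelihood Mechanism

Consider responses of two tokens. On every prompt, the data contain the correct response $(1,1)$ with probability $0.1$ and the wrong response $(2,2)$ with probability $0.05$. All other responses are rare, and token 1 is always followed by 1. There are two types of prompt.

- On 80% of prompts, the first token is 2 with probability $0.05$, and it is always followed by 2.
- On 20% of prompts, the first token is 2 with probability $0.9$, and it is followed by 2 with probability $1/18$.

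Suppose the base model can determine the type by its second step but not by its first. The optimal such predictor starts with token 2 with probability $0.22$. Its arg-max is then wrong on 80% of prompts. Averaging over prompts does not repair this: the wrong response has mean log-likelihood $-2.09$, against $-2.30$ for the correct one.

The mean of $1/\pi_{\mathrm{base}}$, however, is $20$ for the wrong response and $10$ for the correct one. These are exactly the reciprocals of the true frequencies. This is an instance of a general law.

> **Conservation of the likelihood ratio (informal).** If pre-training has converged, then every cheap deterministic policy $\pi$ satisfies
> $$\mathbb E_x\left[\frac{\pi_{\mathrm{data}}(\pi(x)\mid x)}{\pi_{\mathrm{base}}(\pi(x)\mid x)}\right]\approx1 .$$

If the left side were larger than 1, mixing $\pi$ into the base model would lower the loss. If it were smaller, subtracting $\pi$ would lower the loss. A policy whose responses are rare in the data must therefore have a large mean reciprocal likelihood, and this quantity can be measured without labels.

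The difficulty is that subtraction must stop before any probability becomes negative. Convergence only yields capped versions of the law, and a wrong policy could hide behind the cap. Our analysis compares all caps at once and shows that this is impossible, however long the responses are.

### 1.2 Contributions

**A framework linking pre-training to self-improvement (Section 3).** Our assumption on the base model is that a family of token-by-token modifications cannot lower its loss by more than $\eta$. Size-regularized next-token prediction ensures this for every data distribution (Proposition 3.1).

**Fundamental limits (Section 3.3).** Even for $\eta=0$, the base model's distribution on a typical prompt may carry no information about which of many candidates is correct (Theorem 3.1). Self-training can thus do more than amortize inference-time search. The choice of reward is also forced: among continuous functions of the token probabilities, only the reciprocal likelihood is sound (Theorem 3.2).

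**Guarantees for self-training (Section 4).** A simple algorithm, using one base-model sample per prompt, recovers the correct responses (Theorem 4.1). Let $\gamma$ be the margin in the data, and let $\Lambda\le\infty$ bound $\pi_{\mathrm{data}}/\pi_{\mathrm{base}}$. Up to $\mathrm{poly}(C/\gamma)$ factors, the worst-case number of prompts and the precision $1/\eta$ required of pre-training are both polynomially equivalent to
$$\min\{\Lambda,\ \gamma^{-C}\}$$
(Theorems 3.1, 4.1 and 4.2). Theorem 4.3 covers stochastic experts, for which every individual response may be exponentially unlikely.

### 1.3 Related Work

Our starting point is Huang et al. (2024a). Later work studies iterated self-rewarding (Fu et al., 2026) and power distributions (Karan and Du, 2026; Tomihari and Sato, 2026). Tomihari and Sato express the gain in true reward through its covariance with the log-likelihood, which may have either sign. Zhang et al. (2024) show that low-temperature sampling can outperform the demonstrators when their mixture is learned accurately. Qiu et al. (2026) interpret self-improvement as description-length regularization. A recent preprint (arXiv:2612.37014) observes that label-free methods cannot separate two truths that share a base model. Our results quantify when converged pre-training permits this.

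The closest technical work derives calibration from local loss optimality. Proposition 3.1 uses the argument of Błasiok et al. (2024). Nakkiran et al. (2025) obtain sequence-level calibration provided that the model can predict its own answer distribution before it generates. Cao and Vempala (2025) use modifications that look ahead over a window of tokens. We allow no lookahead, and the example above shows that sequence-level calibration then fails.

Several ingredients are known. The inequality $\mathbb E_{\mathrm{data}}[\pi/\pi_{\mathrm{base}}]\le1$ is the optimality condition for maximum likelihood over a convex class (Li, 1999). Our modifications are bets against a forecaster in the sense of Shafer and Vovk (2019). The example is a form of label bias (Lafferty et al., 2001; Andor et al., 2016), and degenerate modes are well documented (Stahlberg and Byrne, 2019). Huang et al. (2024b) use the $\chi^2$-divergence to regularize an external reward. Chen et al. (2025) show that pre-training yields coverage, which suffices when an external verifier is available.

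**Notation.** We write $[K]=\{1,\dots,K\}$ and $z_+=\max\{z,0\}$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. Logarithms are natural.

## 2 A Self-Training Algorithm

Prompts are drawn as $x\sim\mu$, and responses lie in $\mathcal Y=\mathcal V^H$ for a finite vocabulary $\mathcal V$. Self-training selects a *student* from a finite class $\Pi$. For a power of two $M$, define
$$\mathcal C_M(\pi)=\mathbb E_{x\sim\mu,\ y\sim\pi(\cdot\mid x)}\left[\min\left\{\frac{\pi(y\mid x)}{\pi_{\mathrm{base}}(y\mid x)},\,M\right\}\right].$$
Without clipping, this is the concentrability coefficient that Huang et al. (2024a) use to measure the cost of sharpening. We use it as the objective. For deterministic students, minimizing $\mathcal C_M$ is reinforcement learning with the self-reward
$$r_{\mathrm{self}}(y\mid x)=-\min\{1/\pi_{\mathrm{base}}(y\mid x),\,M\}.$$

The algorithm `Reciprocal-Sharpening` draws $n$ independent pairs $x_i\sim\mu$, $y_i\sim\pi_{\mathrm{base}}(\cdot\mid x_i)$ and returns
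$$\widehat\pi\in\arg\max_{\pi\in\Pi}\sum_{i=1}^nU_i^\pi\,(M-U_i^\pi)_+,\qquad U_i^\pi=\frac{\pi(y_i\mid x_i)}{\pi_{\mathrm{base}}(y_i\mid x_i)}.\tag{1}$$
Each summand has mean $M-\mathcal C_M(\pi)$. The algorithm fits the sample-and-evaluate framework of Huang et al. (2024a), with one response per prompt. As in that work, we assume exact optimization over $\Pi$.

## 3 A Framework for Pre-Training and Self-Improvement

The base model is trained on pairs $x\sim\mu$, $y\sim\pi_{\mathrm{data}}(\cdot\mid x)$. The self-training algorithm never sees these pairs. We assume that $\pi_{\mathrm{base}}>0$ wherever $\pi_{\mathrm{data}}>0$. Following Chen et al. (2025), let
$$\mathrm{Cov}_\Lambda=\mathbb P_{\mathrm{data}}\big[\pi_{\mathrm{data}}(y\mid x)>\Lambda\,\pi_{\mathrm{base}}(y\mid x)\big].$$
We say that the base model *$\Lambda$-covers the data* if $\mathrm{Cov}_\Lambda=0$.

### 3.1 The Data

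Fix $C\ge1$ and a finite class $\mathcal T$ of thresholds $\tau:\mathcal X\to[1/C,1]$. The basic case is the single constant $\tau\equiv1/C$.

**Assumption 3.1 (Minority expert).** The students are deterministic. There are $\pi^\star\in\Pi$, $\tau\in\mathcal T$ and $\gamma\in(0,1/2]$ such that, outside a set of prompts of measure $\epsilon_0$,
$$\pi_{\mathrm{data}}(\pi^\star(x)\mid x)\ge\tau(x),\qquad\pi_{\mathrm{data}}(y\mid x)\le(1-\gamma)\tau(x)\quad\text{for all }y\ne\pi^\star(x).$$

We regard $\pi^\star(x)$ as the correct response. The wrong responses may hold a $1-1/C$ fraction of the mass and may be arbitrarily hard to model. Nothing is assumed about the arg-max of the base model.

### 3.2 Converged Pre-Training

For a student $\pi$ and $t\ge1$, the *capped student* $\pi^{[t]}$ follows $\pi$ as far as the constraint $\pi^{[t]}\le t\,\pi_{\mathrm{base}}$ allows. After a prefix $u$, it gives each token $v$ the capacity
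$$\kappa(v)=t\,\pi_{\mathrm{base}}(uv\mid x)\big/\pi^{[t]}(u\mid x).$$
It starts from the next-token distribution of $\pi$, or that of $\pi_{\mathrm{base}}$ if $\pi(u\mid x)=0$. It then removes all mass above capacity and spreads it in proportion to unused capacity. By induction the capacities sum to at least 1, so this is well defined.

A *probe* is a model
$$\pi'(y\mid x)=\pi_{\mathrm{base}}(y\mid x)+\frac{\lambda}{C\tau(x)}\Big(\pi^{[t]}(y\mid x)-\pi_{\mathrm{base}}(y\mid x)\Big),$$
where $\pi\in\Pi$, $\tau\in\mathcal T$, $t\in\{1,2,4,\dots,M\}$, and $\lambda=\pm2^{-j}/M$ for an integer $j\ge1$. Every probe satisfies $\pi'/\pi_{\mathrm{base}}\in[1/2,3/2]$.

**Definition 3.1.** The base model is *$\eta$-converged* if no probe lowers its log-loss by more than $\eta$. That is, $\mathbb E_{\mathrm{data}}[\log(\pi'/\pi_{\mathrm{base}})]\le\eta$ for every probe $\pi'$.

The formula for $\pi'$ also holds for prefixes. A probe can therefore be computed token by token, from one forward pass of the base model, one of the student, and the running ratio $\pi^{[t]}(u\mid x)/\pi_{\mathrm{base}}(u\mid x)$. It needs $O(|\mathcal V|)$ further arithmetic operations per token and one evaluation of $\tau$. Because the overhead is additive, convergence is achievable for any data.

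**Proposition 3.1 (Pre-training converges).** Let $\eta>0$. Let $\mathcal M$ be a family of full-support models with integer sizes, such that the set $\mathcal M_S$ of models of size at most $S$ is always finite. Suppose that the uniform model has size $s_0$. Suppose also that each probe with $|\lambda|M>\eta$ of a model of size $S$ lies in $\mathcal M_{S+k}$. Set $S_0=s_0+2kH\log|\mathcal V|/\eta$.

Let $\pi_{\mathrm{base}}$ minimize the average log-loss plus $\frac{\eta}{2k}\cdot\mathrm{size}$ on $n_0\gtrsim\eta^{-2}\log(2|\mathcal M_{S_0+k}|/\rho)$ samples. Then, for every $\pi_{\mathrm{data}}$, it has size at most $S_0$ and is $\eta$-converged with probability at least $1-\rho$.

**Feature-limited models.** Our lower bounds use a second source of converged models. Let $\phi_1,\dots,\phi_H$ be features of the prompt, each of which determines the earlier ones. Call a model *$\phi$-limited* if its $h$-th next-token distribution depends on $x$ only through $\phi_h(x)$. The $\phi$-limited model of least loss predicts the conditional law of $y_h$ given $(\phi_h(x),y_{1:h-1})$.

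If the base model and the students are $\phi$-limited and $\tau$ is constant, then all probes are $\phi$-limited. Such a base model is thus $\eta$-converged, for every $M$, whenever its loss is within $\eta$ of the least $\phi$-limited loss.

### 3.3 Fundamental Limits

**Theorem 3.1 (Lower bound).** Let $\gamma\in(0,1/2]$, and let $K,L$ be integers with $2\le K\le C/2$ and $1\le L\le\frac{C}{2K}\log\frac1\gamma$. There are a prompt distribution, a class of $K$ students, and $K$ data distributions, each satisfying Assumption 3.1 with $\tau\equiv1/C$ and $\epsilon_0=0$, such that the following hold.

1. Each data distribution has a $0$-converged base model. Suppose an algorithm is given all next-token probabilities of this model on $n$ random prompts and on the test prompt. For some data distribution, it answers correctly with probability at most $1/K+(n+1)K2^{-L}$.
2. A single base model is $2^{-L}$-converged for all $K$ data distributions. Any algorithm, even with complete knowledge of this model, has accuracy at most $1/K$ for one of them.

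In both parts the base models $2^{L+1}$-cover the data.

Taking $K=2$ shows that error below $1/4$ requires both $n$ and $1/\eta$ to be at least of order $\min\{\Lambda,\gamma^{-\Omega(C)}\}$.

The case $n=0$ covers every inference-time method that queries the base model on the given prompt. This includes best-of-$N$, power sampling and majority voting, with unlimited computation. Take $\gamma=1/2$ and $L=\lceil2\log_2K\rceil$, so that we may take $C=O(K\log K)$ and $\Lambda=O(K^2)$. All such methods then have accuracy at most $2/K$. On the same instances, Theorem 4.1 gives accuracy $1-\epsilon$ from $\mathrm{poly}(K/\epsilon)$ unlabeled prompts.

We next ask which rewards can succeed. Consider any self-reward of the form
$$r\big(\pi_{\mathrm{base}}(y_1\mid x),\ \dots,\ \pi_{\mathrm{base}}(y_H\mid x,y_{1:H-1})\big).$$
Call an instance *ideal* if all of the following hold:

- The prompt space is finite.
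- Assumption 3.1 holds with a constant threshold and $\epsilon_0=0$.
- The base model is $0$-converged for every $M$.
- The base model gives positive probability to every student's responses.

Call $r$ *sound* if, on every ideal instance, $\pi^\star$ has strictly larger mean reward than each student that differs from it with positive probability.

**Theorem 3.2 (Uniqueness).** Let $H\ge2$. A continuous function $r:(0,1]^H\to\mathbb R$ is sound if and only if
$$r(v_1,\dots,v_H)=c_0-\frac{c_1}{v_1v_2\cdots v_H}\qquad\text{for some }c_0\in\mathbb R,\ c_1>0 .$$

In particular, the log-likelihood, the likelihood, and the mean and minimum token confidence are all unsound. The first two rank the responses to each prompt in the same order as the reciprocal. They fail through the way they trade one prompt against another.

**Remark 3.1 (A pointwise margin is not enough).** Take two equally likely prompts $A,B$ that the features distinguish only after the first token. Token 1 is repeated with probability $1$ on $A$ and $1/4$ on $B$, and the reverse holds for token 2. All other responses are rare.

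In one data distribution, tokens $(1,2)$ come first with probabilities $(\frac14,\frac12)$ on $A$ and $(\frac14,0)$ on $B$. In another, the probabilities are $(0,\frac14)$ and $(\frac12,\frac14)$. One base model is optimal for both. Yet the mode is always $(1,1)$ in the first and always $(2,2)$ in the second, by a factor of at least 2. This is why the threshold $\tau$ must be available to the probes.

## 4 Analysis of Self-Training

Throughout, $\rho\in(0,1)$ is a failure probability and $\varepsilon_{\mathrm{stat}}=M^2\sqrt{\log(2|\Pi|/\rho)/n}$.

### 4.1 Analysis of Reciprocal-Sharpening

**Theorem 4.1 (Main result).** Suppose that Assumption 3.1 holds and that $\pi_{\mathrm{base}}$ is $\eta$-converged. With probability at least $1-\rho$, the output of (1) satisfies
$$\mathbb P_{x\sim\mu}[\widehat\pi(x)\ne\pi^\star(x)]\le\frac1\gamma\Big(\varepsilon_{\mathrm{stat}}+4CM(3\sqrt\eta+\epsilon_0)+C\,\varepsilon_{\mathrm{clip}}\Big),$$
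where
$$\varepsilon_{\mathrm{clip}}=\min\Big\{\gamma^{-1}M^{-1/(4C)},\ M\cdot\mathrm{Cov}_{M/(2C)}\Big\}.$$

To reach error $\epsilon$, let $M$ be the least power of two that is at least
$$\min\big\{2C\Lambda,\ (3C/(\gamma^2\epsilon))^{4C}\big\},$$
where the base model $\Lambda$-covers the data and $\Lambda=\infty$ is allowed. Then $n=\mathrm{poly}(M,C,\gamma^{-1},\epsilon^{-1})\log(2|\Pi|/\rho)$ samples suffice, provided that $\eta$ and $\epsilon_0$ are below an inverse polynomial in the same parameters.

The bound does not involve $H$ or $|\mathcal V|$. With the second choice of $M$, it involves no measure of distance between the base model and the data. This matters because, under misspecification, that distance can grow with $H$ even for an exact loss minimizer (Rohatgi et al., 2025). Combined with Proposition 3.1, the theorem gives an end-to-end guarantee: demonstrations of accuracy $1/C$ yield a model of accuracy $1-\epsilon$ without any correctness signal.

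### 4.2 Benefits of Pairwise Comparison

A pairwise variant matches the exponent in Theorem 3.1. When $\pi(x)\ne\pi'(x)$, let $u$ be the longest common prefix of the two responses. Let $V_{\pi,\pi'}(x)$ be the reciprocal of the base model's probability of the rest of $\pi(x)$ given $u$. Define
$$\Delta(\pi,\pi')=\mathbb E_x\Big[\mathbb 1\{\pi(x)\ne\pi'(x)\}\big(\min\{V_{\pi,\pi'},M\}-\min\{V_{\pi',\pi},M\}\big)\Big].$$
The variant evaluates the base model's token probabilities along the students' responses to $n$ prompts. It forms the empirical average $\widehat\Delta$ and returns $\widehat\pi\in\arg\min_\pi\max_{\pi'}\widehat\Delta(\pi,\pi')$.

The *switched student* $\pi\triangleright\pi'$ follows $\pi_{\mathrm{base}}$, except that after the prefix $u$ it follows $\pi$. It equals $\pi_{\mathrm{base}}$ when $\pi(x)=\pi'(x)$. It needs no lookahead, since $u$ is recognized when the two students first disagree.

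**Theorem 4.2.** Suppose that Assumption 3.1 holds, that $M\ge(2/\gamma)^{4C}$, and that $\pi_{\mathrm{base}}$ is $\eta$-converged for the class of switched students. With probability at least $1-\rho$, the pairwise variant satisfies
$$\mathbb P_{x\sim\mu}[\widehat\pi(x)\ne\pi^\star(x)]\lesssim\frac M\gamma\left(C(\sqrt\eta+\epsilon_0)+\sqrt{\frac{\log(2|\Pi|/\rho)}n}\right).$$

For $\epsilon_0=0$, it is thus enough to have $n=\gamma^{-O(C)}\epsilon^{-2}\log(2|\Pi|/\rho)$ and $\eta=\gamma^{O(C)}\epsilon^2$. The base models in Theorem 3.1 are also converged for switched students, so both exponents are optimal up to constants.

### 4.3 Stochastic Experts

In reasoning tasks, the correct demonstrations are spread over many chains of thought. The algorithm (1) applies without change.

**Theorem 4.3.** Let $\Pi$ be any finite class of stochastic students. Suppose that
$$\pi_{\mathrm{data}}(\cdot\mid x)=\tau(x)\,\pi^\star(\cdot\mid x)+(1-\tau(x))\,\nu(\cdot\mid x)$$
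for some $\pi^\star\in\Pi$, $\tau\in\mathcal T$ and an arbitrary $\nu$. Let
$$\beta=\max_{\pi\in\Pi}\mathbb E_x\big[\nu(\mathrm{supp}\,\pi(\cdot\mid x)\mid x)\big].$$
Suppose that $\pi_{\mathrm{base}}$ is $\eta$-converged and $\Lambda$-covers the data, and that $M\ge128C\Lambda$. Then with probability at least $1-\rho$, the output of (1) satisfies
$$\Big(\mathbb E_x\,D_{\mathrm{TV}}\big(\widehat\pi(\cdot\mid x),\pi^\star(\cdot\mid x)\big)\Big)^2\lesssim\varepsilon_{\mathrm{stat}}+CM\sqrt\eta+C^2\Lambda\beta .$$

For example, suppose that each student reasons at random but commits to one final answer per prompt, and that $\nu$ consists of solutions with wrong answers. Then $\beta$ is small whenever no student can predict which wrong answer $\nu$ will give. The bound does not depend on the probability of any individual response. The coverage coefficient of Huang et al. (2024a) may therefore be exponential in $H$.

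## 5 Conclusion

A converged next-token predictor can be confidently wrong on most prompts and still determine the correct responses. The information lies in how surprised it is across prompts, and the reciprocal likelihood is the statistic that recovers it. Three limitations suggest further work.

- *Optimization.* We assume exact optimization over a class that contains the expert. We do not analyze gradient methods for (1).
- *Unknown difficulty.* Theorem 4.3 requires coverage, and it requires the demonstrators' success rate to lie in $\mathcal T$. Remark 3.1 shows that some restriction on hidden difficulty is needed, but weaker ones may suffice.
- *Practice.* We require convergence on the prompt distribution used for self-training. We have not measured $\eta$ for real models or tested the reward empirically.

# Appendix: Proofs

## A Preliminaries

Write $p=\pi_{\mathrm{data}}$, $q=\pi_{\mathrm{base}}$, $a=1/C$, $b=(1-\gamma)a$ and $w(x)=a/\tau(x)\in(0,1]$. We often suppress $x$. Define
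$$F_t^\pi(x)=w(x)\sum_{y:\,q(y)>0}p(y)\,\frac{\pi^{[t]}(y)}{q(y)} .$$
This depends on $\pi$ only through the distribution $\pi(\cdot\mid x)$.

**Lemma A.1 (Capping).** For every prompt:

1. We have $\pi^{[t]}\le tq$, and hence $0\le F_t^\pi\le t$.
2. If $\pi(y_{1:h})\le tq(y_{1:h})$ for all $h$, then $\pi^{[t]}(y)\ge\pi(y)$.
3. If $\pi$ is deterministic and $U=1/q(\pi(x))$, then $F_t^\pi\ge w\,p(\pi(x))\min\{U,t\}$, with equality when $U\le t$.

**Proof.** By construction,
$$\min\big\{\pi^{[t]}(y_{1:h-1})\,\pi(y_h\mid y_{1:h-1}),\ tq(y_{1:h})\big\}\le\pi^{[t]}(y_{1:h})\le tq(y_{1:h}),$$
where the lower bound applies whenever $\pi(y_{1:h-1})>0$. The upper bound gives part 1. Induction on the lower bound gives part 2. For deterministic $\pi$, the same induction gives $\pi^{[t]}(\pi(x))=\min\{1,tq(\pi(x))\}$, which implies part 3. ∎

**Lemma A.2 (Conservation).** If $q$ is $\eta$-converged, then for every student $\pi$ and every $t\in\{1,2,4,\dots,M\}$,
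$$|\mathbb E F_t^\pi-\mathbb Ew|\le3M\sqrt\eta .$$

**Proof.** Let $Z=w\,(\pi^{[t]}/q-1)$. Then $|Z|\le M$ and $\mathbb E_{\mathrm{data}}Z=\mathbb EF_t^\pi-\mathbb Ew$. The claim is trivial for $\eta\ge1$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, each allowed $\lambda$ satisfies
$$\eta\ge\mathbb E_{\mathrm{data}}\log(1+\lambda Z)\ge\lambda\,\mathbb E_{\mathrm{data}}Z-\lambda^2M^2 .$$
Using both signs of $\lambda=\pm2^{-j}/M$ gives $|\mathbb E_{\mathrm{data}}Z|\le M(2^j\eta+2^{-j})$. Choose $2^{-j}\in(\sqrt\eta/2,\sqrt\eta]$, or let $j\to\infty$ if $\eta=0$. ∎

**Lemma A.3 (Estimation).** With probability at least $1-\rho$, the output of (1) satisfies $\mathcal C_M(\widehat\pi)\le\min_{\pi\in\Pi}\mathcal C_M(\pi)+\varepsilon_{\mathrm{stat}}$.

**Proof.** With $U=\pi/q$, we have $\mathbb E_q[U(M-U)_+]=\mathbb E_\pi[(M-U)_+]=M-\mathcal C_M(\pi)$. The summands in (1) lie in $[0,M^2/4]$. Apply Hoeffding's inequality and a union bound. ∎

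## B Proofs from Section 3

### B.1 Proof of Proposition 3.1

The uniform model has loss $H\log|\mathcal V|$, and all losses are nonnegative. Comparing the two objective values gives $\mathrm{size}(q)\le S_0$.

A probe with $|\lambda|M\le\eta$ has $\log(\pi'/q)\le\eta$ pointwise. Any other probe lies in $\mathcal M_{S_0+k}$ and adds at most $\eta/2$ to the penalty. By optimality of $q$, the empirical mean of $\log(\pi'/q)$ is then at most $\eta/2$.

Apply Hoeffding's inequality to all pairs in $\mathcal M_{S_0+k}$ whose ratio lies in $[1/2,3/2]$ everywhere. With probability at least $1-\rho$, every such log-ratio has population mean within $\eta/2$ of its empirical mean. Hence $q$ is $\eta$-converged. ∎

### B.2 Proof of Theorem 3.1

**Construction.** Let $c=1/K\ge2a$, $H=L+1$ and $s=(1+b/c)/2\in[1/2,3/4]$. Define
$$m_0=c,\qquad m_h=2s\,m_{h-1}-a .$$
Then $c-m_h=(1+b/c)(c-m_{h-1})+(a-b)$, and so
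$$c-m_h=\frac{c\gamma}{1-\gamma}\big((1+b/c)^h-1\big).$$
Thus $m_h$ is decreasing. Since $(1+b/c)^L\le e^{LK/C}\le\gamma^{-1/2}$, we have $c-m_L\le c\sqrt\gamma/(1+\sqrt\gamma)\le c/2$. Hence $m_L\ge a$.

A prompt is a tuple $(T_1,\dots,T_K)$ of independent variables in $\{0,\dots,L\}$, with $\mathbb P[T_j\ge h]=2^{-h}$ for $h\le L$. The features are $\phi_h(x)=(\min\{T_j,h-1\})_{j\in[K]}$. The vocabulary consists of $[K]$ and a set $J$ of at least $1/b$ filler tokens. Student $j$ outputs the constant string $j^H$.

In the $k$-th data distribution, the prefix $j^h$ has the following probability.

| | $h\le T_j$ | $h>T_j$ |
|---|---|---|
| $j=k$ | $m_h$ | $a$ |
| $j\ne k$ | $c$ | $b$ |

These probabilities are nonincreasing in $h$, and their sum over $j$ is at most 1. All remaining mass at each step goes uniformly to $J$. After a filler token, all tokens are uniform on $J$.

The response $k^H$ has probability $a$, and every other response has probability at most $b$. So Assumption 3.1 holds with student $k$ as the expert.

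**The optimal predictor.** Let $q^k$ be the $\phi$-limited model of least loss. On every prefix not of the form $j^h$, we take it to be uniform on $J$. Its probability of extending $j^{h-1}$ to $j^h$ is as follows.

- For $h=1$, it is $(m_1+a)/2=cs$ if $j=k$, and $(c+b)/2=cs$ otherwise.
- For $h\ge2$ and $T_j\le h-2$, it is $1$.
- For $2\le h\le L$ and $T_j\ge h-1$, it is $(m_h+a)/(2m_{h-1})=s$ if $j=k$, and $(c+b)/(2c)=s$ otherwise.
- For $h=L+1$ and $T_j=L$, it is $a/m_L$ if $j=k$, and $b/c$ otherwise.

The rest of the mass is uniform on $J$. Only the last case depends on $k$.

**Part 1.** Each $q^k$ is $0$-converged. With probability at least $1-(n+1)K2^{-L}$, none of the $n+1$ prompts has a coordinate equal to $L$. On this event the algorithm's input does not depend on $k$. The $K$ experts give distinct responses, so averaging over $k$ proves the bound.

**Part 2.** Define $q^0$ by replacing the probability in the last case by $1/2$. This model does not depend on $k$. Under any of the data distributions, the last case is reached with probability at most $Kc\,2^{-L}=2^{-L}$. When it is reached, the excess loss is at most $\log2$. Hence $q^0$ is within $2^{-L}$ of the least $\phi$-limited loss for every $k$. Averaging over $k$ gives the accuracy bound.

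**Coverage.** For $h\le L$, each of these base models gives $j^h$ probability at least $cs^h\ge c2^{-h}$. The ratio $p/q$ on this prefix is therefore at most $2^h$. A first filler token at a step $h\le L$ multiplies the ratio by at most $1/(1-s)\le4$, giving at most $2^{h+1}$. Step $L+1$ multiplies it by at most 2, and tokens after a filler leave it unchanged. Hence $p\le2^{L+1}q$. ∎

### B.3 Proof of Theorem 3.2

**Sufficiency.** Fix an ideal instance and a student $\pi$. Let $D=\{x:\pi(x)\ne\pi^\star(x)\}$, $U=1/q(\pi(x))$ and $U^\star=1/q(\pi^\star(x))$. Take $M$ larger than all values of $U$ and $U^\star$. Lemmas A.1 and A.2 give
$$\mathbb E[p(\pi(x))\,U]=1=\mathbb E[p(\pi^\star(x))\,U^\star].$$
The integrands agree off $D$, so $a\,\mathbb E[\mathbb 1_DU^\star]\le b\,\mathbb E[\mathbb 1_DU]$. If $\mu(D)>0$, this implies $\mathbb EU^\star<\mathbb EU$.

**Necessity.** Let $r$ be sound. We use instances with two prompts, which the features distinguish from step 2 onward. There are two students, with outputs $1^H$ and $2^H$.

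For $j\in\{1,2\}$, let the data start with token $j$ with probability $z^j(x)>0$, where $z^1+z^2\le1$. Let the data repeat $j$ at step $h\ge2$ with probability $v_h^j(x)>0$. All other mass is spread over sufficiently many filler tokens. The optimal feature-limited model gives student $j$ the token probabilities
$$\big(\mathbb Ez^j,\ v_2^j(x),\ \dots,\ v_H^j(x)\big).$$

Suppose that $P_j=z^j(x)\prod_{h\ge2}v_h^j(x)$ does not depend on $x$. If $P_1\ne P_2$, the instance is ideal, so the student with the larger $P_j$ has the larger mean reward. If $P_1=P_2$, the two mean rewards are equal. To see this, shrink either $v_H^1$ or $v_H^2$ by a factor tending to 1 and use continuity.

Let $f(u)=r(1/u,1,\dots,1)$. We always take $z^2\equiv1/u$ and $v_h^2\equiv1$, so that student 2 has reward $f(u)$. Choosing prompt-independent values for student 1 gives
$$r(v)=f\Big(1\Big/\prod_hv_h\Big)\qquad\text{whenever }v_1+\prod_hv_h\le1.\tag{2}$$

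Now fix any $v$, and let $u_1=1/\prod_hv_h$. Suppose that
$$u_1<u<u_2\le(u-1)/v_1,\tag{3}$$
and write $u=\theta u_1+(1-\theta)u_2$. Give the two prompts weights $\theta$ and $1-\theta$, and choose the data for student 1 as follows.

- On the first prompt, take $z^1=v_1u_1/u$, followed by $(v_2,\dots,v_H)$.
- On the second prompt, take $z^1=v_1u_2/u$, followed by $(1/(v_1u_2),1,\dots,1)$.

This is feasible, because $z^1\le1-1/u$ by (3) and $v_1u_2\ge v_1u_1\ge1$. We have $\mathbb Ez^1=v_1$ and $P_1=1/u=P_2$. On the second prompt, the token probabilities have product $1/u_2$, and (3) gives $v_1+1/u_2\le1$, so (2) applies. Equality of the mean rewards now reads
$$\theta\,r(v)+(1-\theta)f(u_2)=f(u).\tag{4}$$

First take $v=(1/u_1,1,\dots,1)$. Condition (3) holds for all $u_1<u<u_2$ in a small enough neighborhood of any point of $(2,\infty)$. By (4), $f$ is locally affine on that interval, so $f(u)=c_0-c_1u$ for all $u>2$.

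Next take any $v$ with $v_1<1$. For large $u$ there is a $u_2$ satisfying (3), and then (4) gives $r(v)=c_0-c_1u_1$. Continuity covers $v_1=1$. Finally, the instance with $z^1\equiv1/3$, $z^2\equiv1/4$ and all later probabilities equal to 1 gives $f(3)>f(4)$. Hence $c_1>0$. ∎

## C Proofs from Section 4

### C.1 Proof of Theorem 4.1

Let $\xi=M(3\sqrt\eta+\epsilon_0)$. Fix $\pi\in\Pi$, and let $D=\{x:\pi(x)\ne\pi^\star(x)\}$, $U=1/q(\pi(x))$ and $U^\star=1/q(\pi^\star(x))$. For $t\in[1,M]$, define
$$A(t)=\mathbb E[\mathbb 1_D\min\{U,t\}],\qquad A^\star(t)=\mathbb E[\mathbb 1_D\min\{U^\star,t\}],\qquad T(t)=\mathbb E(\min\{U^\star,M\}-t)_+ .$$
These functions are Lipschitz. For almost every $t$, we have $A'(t)=\mathbb P[D,\,U>t]$ and $T'(t)=-\mathbb P[U^\star>t]$. Let $\bar t\le M$ be the least power of two that is at least $t$, so that $\bar t\le2t$. We will show that
$$aA^\star(M)\le bA(M)+4\xi+\varepsilon_{\mathrm{clip}}.\tag{5}$$

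The pointwise inequalities below hold on prompts that satisfy Assumption 3.1. On the other prompts, a bound on a single $F$ fails by at most $M$, and a bound on a difference fails by at most $2M$. The term $M\epsilon_0$ in $\xi$ accounts for this.

**Step 1: Comparing the students at each cap.** Off $D$, we have $F_{\bar t}^\pi=F_{\bar t}^{\pi^\star}$. On $D$, Lemma A.1 gives
$$F_{\bar t}^{\pi^\star}\ge a\min\{U^\star,t\},\qquad F_{\bar t}^\pi\le b\min\{U,t\}+2t\,\mathbb 1\{U>t\}.$$
By Lemma A.2, the two functions have nearly equal means. Therefore
$$bA(t)+2tA'(t)\ge aA^\star(t)-2\xi.\tag{6}$$

**Step 2: The expert has a light tail.** Since $F_M^{\pi^\star}\ge a\min\{U^\star,M\}$, Lemma A.2 gives
$$a\,\mathbb E\min\{U^\star,M\}\le1+\xi.\tag{7}$$
When $U^\star\le t$, we have $F_M^{\pi^\star}=F_{\bar t}^{\pi^\star}$. In all cases, therefore,
$$F_M^{\pi^\star}-F_{\bar t}^{\pi^\star}\ge a(\min\{U^\star,M\}-t)_+-2t\,\mathbb 1\{U^\star>t\}.$$
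Taking means gives $aT(t)+2tT'(t)\le2\xi$. So $t^{a/2}(aT(t)-2\xi)$ is nonincreasing. By (7), it is at most 1 at $t=1$. It follows that
$$aA^\star(M)-aA^\star(t)\le aT(t)\le t^{-a/2}+2\xi.\tag{8}$$

**Step 3: Integrating over caps.** Let $Q=aA^\star(M)-4\xi$, which is at most 1 by (7). Combining (6) and (8) gives
$$bA(t)+2tA'(t)\ge Q-t^{-a/2}.$$
Multiply by $\frac b2t^{b/2-1}$. The left side becomes the derivative of $b\,t^{b/2}A(t)$. Integrating over $[1,M]$ gives
$$bM^{b/2}A(M)\ge(M^{b/2}-1)\,Q-\frac b{a-b}.$$
Since $Q\le1$ and $1+b/(a-b)=1/\gamma$, we obtain
$$bA(M)\ge Q-\gamma^{-1}M^{-b/2}\ge Q-\gamma^{-1}M^{-1/(4C)}.$$
This proves (5) with the first term in $\varepsilon_{\mathrm{clip}}$.

**Step 4: The bound under coverage.** Let $\Lambda=M/(2C)\le bM$. Split the sum defining $F_M^\pi$ according to whether $p(y)\le\Lambda q(y)$. This gives
$$F_M^\pi\le\Lambda+M\,p(\{y:p(y)>\Lambda q(y)\}).$$
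On $D$, use this bound when $U>M$, and use Lemma A.1(3) otherwise. In both cases
$$F_M^\pi\le b\min\{U,M\}+M\,p(\{y:p(y)>\Lambda q(y)\}).$$
Comparing means as in Step 1 gives $aA^\star(M)\le bA(M)+2\xi+M\,\mathrm{Cov}_\Lambda$. This completes the proof of (5).

**Step 5: Conclusion.** Take $\pi=\widehat\pi$. By Lemma A.3, with probability at least $1-\rho$,
$$A(M)-A^\star(M)=\mathcal C_M(\widehat\pi)-\mathcal C_M(\pi^\star)\le\varepsilon_{\mathrm{stat}}.$$
Then (5) gives $\gamma aA^\star(M)\le a\,\varepsilon_{\mathrm{stat}}+4\xi+\varepsilon_{\mathrm{clip}}$. Since $U^\star\ge1$, we have $\mu(D)\le A^\star(M)$, and the theorem follows. ∎

### C.2 Proof of Theorem 4.2

Fix $\pi$, and keep $D$, $\xi$ and $\bar t$ as above. Write $V=V_{\pi,\pi^\star}$ and $V^\star=V_{\pi^\star,\pi}$. Redefine $A$ and $A^\star$ with $V$ and $V^\star$ in place of $U$ and $U^\star$.

Off $D$, both switched students equal $q$. On $D$, their capped versions equal $q$ on all responses that do not extend the common prefix $u$, whatever the caps. After $u$, they are capped deterministic students relative to $q(\cdot\mid u)$. Applying Lemma A.1 to these continuations gives
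$$F_{\bar t}^{\pi\triangleright\pi^\star}-F_M^{\pi^\star\triangleright\pi}\le\mathbb 1_D\Big(b\min\{V,t\}+2t\,\mathbb 1\{V>t\}-a\min\{V^\star,M\}\Big).$$
Here we may use the cap $M$ for the expert directly, so no tail bound is needed. Lemma A.2 gives $bA(t)+2tA'(t)\ge aA^\star(M)-2\xi$. Integrating as in Step 3, and using $M^{-b/2}\le\gamma/2$, we get
$$bA(M)\ge(1-\gamma/2)\,aA^\star(M)-2\xi .$$
Subtract $bA^\star(M)$ and divide by $b\in[a/2,a]$. For every $\pi$, this gives
$$\Delta(\pi,\pi^\star)=A(M)-A^\star(M)\ge\frac\gamma2\,\mu(D)-4C\xi.\tag{9}$$

Since $\Delta$ is antisymmetric, (9) implies $\max_{\pi'}\Delta(\pi^\star,\pi')\le4C\xi$. By Hoeffding's inequality, with probability at least $1-\rho$, all pairs satisfy
$$|\widehat\Delta-\Delta|\le\zeta:=M\sqrt{2\log(2|\Pi|^2/\rho)/n}.$$
The definition of $\widehat\pi$ then gives $\Delta(\widehat\pi,\pi^\star)\le4C\xi+2\zeta$. Apply (9) to $\widehat\pi$. ∎

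### C.3 Proof of Theorem 4.3

Write $\langle f\rangle=\mathbb E_x\sum_yf(x,y)$ and $\xi=3M\sqrt\eta$. Let $\pi=\widehat\pi$, and define
$$U=\frac\pi q,\qquad U^\star=\frac{\pi^\star}q,\qquad X=\frac{wp}q,\qquad Y=\frac{w(1-\tau)\nu}q,$$
with $0/0=0$, and with $U=\infty$ where $q=0<\pi$. Then $U^\star=C(X-Y)$ and $0\le Y\le X\le\Lambda$. In particular $U^\star\le C\Lambda\le M/128$.

Let
$$B=\pi\min\{U,M\}-\pi^\star U^\star-2U^\star(\pi-\pi^\star).$$
Then
$$\mathcal C_M(\pi)-\mathcal C_M(\pi^\star)=\langle B\rangle+2C\langle X(\pi-\pi^\star)\rangle-2C\langle Y(\pi-\pi^\star)\rangle.\tag{10}$$
Direct computation gives
$$B=(\pi-\pi^\star)^2/q\quad\text{if }U\le M,\qquad\qquad B\ge M\pi/4\quad\text{if }U>M/2.\tag{11}$$
In particular $B\ge0$. We bound the last two terms in (10).

**The second term.** Under $\pi$, the ratio $q(y_{1:h})/\pi(y_{1:h})$ is a nonnegative supermartingale. If it ever falls below $1/M$, then by Markov's inequality it ends below $2/M$ with conditional probability at least $1/2$. Lemma A.1(2) and (11) therefore give
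$$\mathbb E_xD_{\mathrm{TV}}(\pi,\pi^{[M]})\le2\,\mathbb P_\pi[U>M/2]\le8\langle B\rangle/M .$$
Since $U^\star\le M$, capping at $M$ leaves $\pi^\star$ unchanged. Lemma A.2 thus gives $\langle X(\pi^{[M]}-\pi^\star)\rangle\ge-2\xi$. Using $0\le X\le\Lambda$, we conclude that
$$2C\langle X(\pi-\pi^\star)\rangle\ge-4C\xi-\frac{16C\Lambda}M\langle B\rangle\ge-4C\xi-\frac18\langle B\rangle .$$

**The third term.** We bound $2CY(\pi-\pi^\star)$ pointwise.

- Where $\pi=0$, it is nonpositive.
- Where $U>M$, it is at most $2C\Lambda\pi\le B/2$, by (11).
- Where $0<U\le M$, it is at most $B/2+2C^2qY^2\le B/2+2C^2\Lambda\nu$, by the AM–GM inequality.

Summing gives $2C\langle Y(\pi-\pi^\star)\rangle\le\frac12\langle B\rangle+2C^2\Lambda\beta$.

**Conclusion.** Substitute both bounds into (10) and apply Lemma A.3. With probability at least $1-\rho$,
$$\tfrac38\langle B\rangle\le\varepsilon_{\mathrm{stat}}+4C\xi+2C^2\Lambda\beta .$$
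Finally, apply Cauchy–Schwarz on $\{U\le M\}$ and the bound $\pi\le B$ on $\{U>M\}$. This gives
$$\mathbb E_xD_{\mathrm{TV}}(\pi,\pi^\star)=\langle(\pi-\pi^\star)_+\rangle\le\langle B\rangle^{1/2}+\langle B\rangle .$$
The left side is at most 1, so it is at most $2\langle B\rangle^{1/2}$. Squaring completes the proof. ∎
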